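# AN INTERIOR-POINT ALGORITHM FOR SEMIDEFINITE OPTIMIZATION WITH THREE NEWTON STEPS PER LARGE UPDATE, BASED ON A CONSTRAINT-DEPENDENT BARRIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the iteration bound of path-following methods can be lowered by changing the barrier function. Given an unbounded convex set with a $\nu$-self-concordant barrier and an update parameter $\theta\in[\frac12,1)$, we construct a new self-concordant barrier whose parameter is polynomial in $\nu/(1-\theta)$. For every normalized objective with bounded level sets, the large-update Newton method for this one barrier, started near a prescribed center, needs at most three Newton steps per update. Bounded sets require one extra variable. For Semidefinite Optimization (SDO) problems of order $n$, this gives $O\left(1+\frac{\log(1/\varepsilon)}{\log n}\right)$ Newton steps. The barrier is expensive to evaluate, and no gain in running time is claimed. Conversely, for every self-concordant barrier that depends only on the semidefinite cone, following the central path in the usual narrow neighborhood requires $\Omega\left(\sqrt n\log\frac1\varepsilon\right)$ line segments on some problem.

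**Keywords.** Self-concordant barrier; Semidefinite optimization; Large-update method; Central path; Iteration complexity.

**2020 Mathematics Subject Classification.** 90C51, 90C22, 90C60

## 1. Introduction

Much of the work on Interior-Point Methods (IPMs) since Karmarkar [1] is a search for better barrier functions. Nesterov and Nemirovskii [2] showed that a self-concordant barrier with parameter $\nu$ yields an $\varepsilon$-solution in $O(\sqrt\nu\log\frac\nu\varepsilon)$ Newton steps. For Linear Optimization (LO) and SDO, the logarithmic barrier has $\nu=n$. Large-update methods, which reduce $\mu$ by a constant factor, have the weaker classical bound $O(n\log\frac n\varepsilon)$. Peng, Roos and Terlaky [3] lowered it to $O(\sqrt n\log n\log\frac n\varepsilon)$ by replacing the logarithmic kernel, and many other kernels followed [4]. Fathi-Hafshejani and Fakharzadeh [5] obtained this bound for SDO with a parametric kernel. The iteration counts in their experiments hardly grow with $n$, which raises the question of whether some barrier makes such behavior provable.

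One line of research lowers $\nu$ by adapting the barrier to the constraints. It includes the universal barrier [2], the entropic barrier [6], the barrier of Lee and Sidford [7] and its matrix version [8]. The resulting bounds still contain $\sqrt\nu$, and $\nu$ is at least the dimension on a simplex [2]. Vladu [9] reached the exponent $\frac13$ for certain problems defined by M-matrices. The LO method of [10] has $O(\log\frac n\varepsilon)$ iterations, but it recenters by solving a nonlinear fixed-point equation in place of taking Newton steps.

Lower bounds for the logarithmic barrier were given by Todd and Ye [11], by Deza, Nematollahi and Terlaky [12], and by Mut and Terlaky [13]. The last paper forces nearly $\sqrt n$ predictor-corrector steps, and records as open whether any IPM beats the classical iteration bound. Allamigeon, Gaubert and Vandame [14] proved that no self-concordant barrier gives a strongly polynomial path-following method; see also [15]. Their result does not decide whether the factor $\sqrt n$ in front of $\log\frac1\varepsilon$ is necessary.

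We show that the answer depends on what the barrier is allowed to know.

- *If it may depend on the feasible set, the factor disappears.* On any unbounded set with a $\nu$-self-concordant barrier, we construct a barrier of polynomial parameter that needs three Newton steps per large update, for all normalized objectives with bounded level sets (Theorem 6.1). The barrier is built for a given sequence of values of $\mu$, and the method starts near the first center. Its bound $O(1+\log\frac1\varepsilon/\log\bar\nu)$, where $\bar\nu$ is the new parameter and $1-\theta\le1/\nu$, is optimal in the narrow neighborhood (Theorem 7.3).
- *If it depends only on the cone, the factor remains.* Whatever the parameter of the barrier, some SDO problem requires $\Omega(\sqrt n\log\frac1\varepsilon)$ segments in the narrow neighborhood. The same holds for LO when $\log\frac1\varepsilon$ is at most a small multiple of $\sqrt n$ (Theorem 7.2).

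As with the universal barrier, the first result counts Newton steps and does not charge for evaluating the barrier. Such an evaluation requires centers of the original barrier, so the result does not give a faster solver. It does rule out any lower bound of order $n^{a}\log\frac1\varepsilon$, $a>0$, that would hold for all self-concordant barriers of polynomial parameter on these sets.

Several ingredients come from earlier work. The entropic barrier [6] is also defined through its conjugate. Counting segments in a neighborhood of the central path follows [14, 16], and moving the path by repeated constraints follows [12].

Section 2 recalls the necessary facts and the algorithm. Section 3 constructs the barrier, and Section 4 describes its central paths. Section 5 treats the step size, and Section 6 derives the iteration bound. The lower bounds are proved in Section 7, and Section 8 concludes.

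We write $\mathbb S^n_{++}$ for the cone of positive definite matrices, $\preceq$ for the Löwner order, and $A\bullet B=Tr(AB)$. Logarithms are natural. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. Preliminaries

Consider the pair of SDO problems

$$
(P)\quad\min\{C\bullet X:\ A_i\bullet X=b_i,\ 1\le i\le m,\ X\succeq0\},
$$

$$
(D)\quad\max\Big\{b^Ty:\ C-\sum_{i=1}^my_iA_i\succeq0\Big\}.
$$

We assume that the $A_i$ are linearly independent and that both problems are strictly feasible. Each is then a special case of

$$
\min\{\langle c,x\rangle:\ x\in\overline Q\},\qquad c\in\mathcal C. \tag{2.1}
$$

Here $Q$ is an open convex subset of a Euclidean space that contains no line. The open cone $\mathcal C$ consists of the linear functionals that are positive on all nonzero recession directions of $Q$, that is, the objectives with bounded level sets.

Let $F$ be a $C^3$ function on an open convex set, with positive definite Hessian, that tends to $+\infty$ at every boundary point. Put $\|h\|_x=\langle\nabla^2F(x)h,h\rangle^{1/2}$ and let $\|\cdot\|_x^*$ be the dual norm. The function is *self-concordant* if $|D^3F(x)[h,h,h]|\le2\|h\|_x^3$. It is a *$\nu$-barrier*, $\nu\ge1$, if in addition $\|\nabla F(x)\|_x^*\le\sqrt\nu$. For (P) and (D), $-\log\det$ gives an $n$-barrier.

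The next two lemmas collect standard facts; see [2, Chapter 2] and [17, Chapter 4].

**Lemma 2.1.** *Let $F$ be self-concordant on $Q$, let $x\in Q$, and put $\rho=\|y-x\|_x$.*

i) *If $\rho<1$, then $y\in Q$ and $(1-\rho)^2\nabla^2F(x)\preceq\nabla^2F(y)\preceq(1-\rho)^{-2}\nabla^2F(x)$.*

ii) *If $y\in Q$, then $\langle\nabla F(y)-\nabla F(x),y-x\rangle\ge\rho^2/(1+\rho)$.*

iii) *If $F$ is a $\nu$-barrier and $y\in\overline Q$, then $\langle\nabla F(x),y-x\rangle\le\nu$. If this inner product is nonnegative, then $\rho\le3\nu$.*

iv) *The conjugate $F_*(s)=\sup_x\{-\langle s,x\rangle-F(x)\}$ is self-concordant on its domain, which is open. If $s=-\nabla F(x)$, then $x=-\nabla F_*(s)$ and $\nabla^2F_*(s)=\nabla^2F(x)^{-1}$. If $F$ is a $\nu$-barrier, the domain of $F_*$ is $\mathcal C$.*

**Lemma 2.2.** *Let $\phi$ be self-concordant and let $\delta=\|\nabla\phi(x)\|_x^*$.*

i) *If $\delta\le\frac14$, then $\phi$ has a minimizer $x^*$, with $\|x-x^*\|_x\le\frac13$ and $\|x-x^*\|_{x^*}\le2\delta$.*

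ii) *Suppose that $\phi$ has a minimizer $x^*$ and that $\eta=\|x-x^*\|_{x^*}$ is below a suitable absolute constant. Then $\delta\le2\eta$, and the full Newton step gives a point $x^+$ with $\|x^+-x^*\|_{x^*}=O(\eta^2)$. Moreover, $\phi(y)\le\phi(x)$ implies $\|y-x^*\|_{x^*}\le2\eta$.*

Let $F$ be a $\bar\nu$-barrier for $Q$. The *$\mu$-center* is the minimizer of $\langle c,x\rangle/\mu+F(x)$. The Newton direction and the proximity measure are

$$
d(x,\mu)=-\nabla^2F(x)^{-1}\Big(\frac c\mu+\nabla F(x)\Big),\qquad\delta(x,\mu)=\|d(x,\mu)\|_x .
$$

The *narrow neighborhood* of the central path is

$$
\mathcal N=\{x\in Q:\ \delta(x,\mu)\le\tfrac14\text{ for some }\mu>0\}.
$$

The *gap* of a point is its objective value minus the optimal value. If $\delta(x,\mu)\le\frac14$, the gap of $x$ is at most $2\bar\nu\mu$ [17, Section 4.2].

**Algorithm 1:** Large-update Newton method for a $\bar\nu$-barrier $F$

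> **Input:** a threshold $\tau\le\frac14$; an accuracy $\varepsilon\in(0,1)$; an update parameter $\theta$; a pair $(x^0,\mu^0)$ with $\delta(x^0,\mu^0)\le\tau$.
>
> $x:=x^0$; $\mu:=\mu^0$;
> **while** $2\bar\nu\mu>\varepsilon$ **do**
> $\quad\mu:=(1-\theta)\mu$;
> $\quad$**while** $\delta(x,\mu)>\tau$ **do**
> $\qquad$choose a step size $\alpha$ and set $x:=x+\alpha\,d(x,\mu)$;
> $\quad$**end do**
> **end do**

We consider two step-size rules. *Exact line search* minimizes $\langle c,\cdot\rangle/\mu+F$ along the Newton direction. The *default rule* takes $\alpha=1-\theta$ in the first inner iteration after an update, and $\alpha=1$ afterwards.

## 3. The new barrier function and its properties

In Sections 3–5, $Q$ is unbounded, $e\ne0$ is a recession direction, $B$ is a $\nu$-barrier for $Q$, and $\theta\in[\frac12,1)$. We put

$$
f=B_*,\qquad r=\frac1{1-\theta}\ge2,\qquad P=24\nu^2r^2,\qquad\omega=\kappa_0P^{-10}.
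$$

Here $\kappa_0>0$ is a sufficiently small absolute constant. The hidden constants in these three sections do not depend on it.

The centers of $B$ for the objective $c$ are the points $-\nabla f(tc)$, $t>0$. We straighten all these paths at once by interpolating $f$ along rays. For $s\in\mathcal C$ let $t=\langle s,e\rangle>0$ and $s_j=r^js/t$. For $k\in\mathbb Z$ define

$$
f_k(s)=\frac{r^{k+1}-t}{r^{k+1}-r^k}\,f(s_k)+\frac{t-r^k}{r^{k+1}-r^k}\,f(s_{k+1}),\qquad g_k(s)=f_k(s)-\omega^{-2}\log t. \tag{3.1}
$$

Interpolation alone need not preserve convexity. The logarithmic term restores it, and it does not bend the paths. Direct subtraction gives

$$
g_{k+1}-g_k=\Big(\frac t{r^{k+1}}-1\Big)D_k,\qquad D_k(s)=\frac{rf(s_k)-(r+1)f(s_{k+1})+f(s_{k+2})}{r-1}. \tag{3.2}
$$

Fix a smooth function $\zeta$ with $\zeta(u)=0$ for $u\le-1$ and $\zeta(u)=u$ for $u\ge-\frac12$. Define

$$
g(s)=g_k(s)+\omega\,\zeta\Big(\frac{t/r^{k+1}-1}{\omega}\Big)D_k(s)\qquad\text{if }r^k\le t\le r^{k+1}. \tag{3.3}
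$$

By (3.2), both formulas that apply near $t=r^k$ equal $g_k$. Hence $g$ is $C^3$ on $\mathcal C$.

We first compare $f$ at two points of a ray. Write $|w|_s=\langle\nabla^2f(s)w,w\rangle^{1/2}$.

**Lemma 3.1.** *Let $s\in\mathcal C$ and $\frac1{2r}\le\lambda\le2r$. Let $\tilde f$ be $f$ minus its first-order Taylor polynomial at $s$, and put $\varphi(u)=\tilde f(\lambda(s+uw))$. Then, at $u=0$,*

$$
0\le\varphi\le P,\qquad|\varphi'|\le P|w|_s,\qquad P^{-2}|w|_s^2\le\varphi''\le P^2|w|_s^2,\qquad|\varphi'''|\le2P|w|_s\,\varphi''.
$$

*Proof.* Local norms in this proof refer to $B$. Let $R=2r$, $x=-\nabla f(s)$ and $y=-\nabla f(\lambda s)$. Since $\nabla B(y)=\lambda\nabla B(x)$,

$$
J:=\langle\nabla B(y)-\nabla B(x),y-x\rangle=(\lambda-1)\langle\nabla B(x),y-x\rangle=(\lambda^{-1}-1)\langle\nabla B(y),x-y\rangle .
$$

Lemma 2.1(iii), applied to the expression with a nonnegative coefficient, gives $J\le\nu(R-1)$. By Lemma 2.1(ii), both $\|y-x\|_x$ and $\|y-x\|_y$ are at most $1+J\le\nu R$.

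Convexity gives $0\le\varphi(0)\le J$. Also $|\varphi'(0)|=\lambda|\langle x-y,w\rangle|\le\nu R^2|w|_s\le P|w|_s$.

Next let $\|h\|_x\le1$. The points $x\pm h$ and $y+(y-x)/(\nu R)$ lie in $\overline Q$. So do their convex combinations $y\pm h/(1+\nu R)$. Applying Lemma 2.1(iii) at $y$, with the appropriate sign, gives

$$
\|h\|_y\le3\nu(1+\nu R)\le6\nu^2R.
$$

The roles of $x$ and $y$ can be exchanged. The dual norms $|\cdot|_s$ and $|\cdot|_{\lambda s}$ therefore agree within the factor $6\nu^2R$. Since $\varphi''(0)=\lambda^2|w|_{\lambda s}^2$ and $6\nu^2R^2=P$, the third assertion follows. The last one follows from $|\varphi'''|\le2(\varphi'')^{3/2}$. $\square$

The next lemma contains all the estimates that we need for $g$.

**Lemma 3.2.** *Let $s\in\mathcal C$ with $r^k\le t\le r^{k+1}$. Write a direction as $v=\beta s+w$ with $\langle w,e\rangle=0$, and put $a=|\beta|/\omega$ and $N^2=D^2g(s)[v,v]$. Then*

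i) $\frac12(P^{-2}|w|_s^2+a^2)\le N^2\le2(P^2|w|_s^2+a^2)$;

ii) $|D^3g(s)[v,v,v]|=O(P^2)N^3$;

iii) $|D(g-g_k)(s)[v]|=O(\omega P^2)N$;

iv) $|g(s)-f(s)+\omega^{-2}\log t|=O(P)$.

*Proof.* Near $s$ we have

$$
g+\omega^{-2}\log t=\sum_{j=k}^{k+2}\big(\ell_j(t)+\epsilon_j(t)\big)f(s_j),
$$

where $\ell_k,\ell_{k+1}$ are the affine coefficients in (3.1), $\ell_{k+2}=0$, and the $\epsilon_j$ come from the last term of (3.3). At the given point, $\ell_j\ge0$ and $|t\ell_j'|\le2$. The coefficients of $D_k$ are at most $3$ in absolute value, so $t^i\epsilon_j^{(i)}(t)=O(\omega^{1-i})$ for $0\le i\le3$. Furthermore, identically in $t$,

$$
\sum_j\ell_j=1,\qquad\sum_j\ell_jr^j=t,\qquad\sum_j\epsilon_j=\sum_j\epsilon_jr^j=0 .
$$

Thus subtracting an affine function from $f$ subtracts the same function from $g$ and $g_k$, and we may replace $f$ by $\tilde f$.

Put $\lambda_j=r^j/t$. The index $k+2$ occurs only if $t\ge(1-\omega)r^{k+1}$, so every $\lambda_j$ that occurs lies in $[1/r,2r]$. Let $\varphi_j$ be the function of Lemma 3.1 for $\lambda_j$. Then

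$$
g(s+\xi v)=\sum_jc_j(\xi)\,\psi_j(\xi)-\omega^{-2}\log\big(t(1+\beta\xi)\big),
$$

where

$$
c_j(\xi)=(\ell_j+\epsilon_j)\big(t(1+\beta\xi)\big),\qquad\psi_j(\xi)=\varphi_j\Big(\frac\xi{1+\beta\xi}\Big).
$$

All quantities below are evaluated at $\xi=0$. Since $|\beta|=\omega a$,

$$
c_j=\ell_j+O(\omega),\qquad c_j^{(i)}=O(\omega a^i)\quad(i=1,2,3).
$$

The chain rule gives

$$
\psi_j'=\varphi_j',\qquad\psi_j''=\varphi_j''-2\beta\varphi_j',\qquad\psi_j'''=\varphi_j'''-6\beta\varphi_j''+6\beta^2\varphi_j'.
$$

Let $q=(\sum_j\ell_j\varphi_j'')^{1/2}$. Lemma 3.1 gives $P^{-1}|w|_s\le q\le P|w|_s$, and hence

$$
|\varphi_j|\le P,\quad|\varphi_j'|\le P^2q,\quad\varphi_j''\le P^4q^2,\quad|\varphi_j'''|\le2P^2q\,\varphi_j''\le2P^6q^3.
$$

The logarithmic term has second derivative $a^2$ and third derivative $O(\omega a^3)$. The product rule now yields

$$
N^2=q^2+a^2+O\big(\omega P^4(q+a)^2\big),
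$$

$$
D^3g(s)[v,v,v]=\sum_j\ell_j\varphi_j'''+O\big(\omega P^6(q+a)^3\big).
$$

For small $\kappa_0$, the first identity places $N^2$ between $\frac12(q^2+a^2)$ and $2(q^2+a^2)$. This proves (i). Since $|\sum_j\ell_j\varphi_j'''|\le2P^2q^3$, the second identity proves (ii). Next,

$$
D(g-g_k)(s)[v]=\sum_j\big(t\epsilon_j'\beta\varphi_j+\epsilon_j\varphi_j'\big)=O(\omega Pa+\omega P^2q),
$$

which proves (iii). Finally, (iv) is the estimate $\sum_jc_j\varphi_j=O(P)$. $\square$

By Lemma 3.2(ii), there is an absolute constant $\kappa_1\ge1$ such that $|D^3g(s)[v,v,v]|\le2\sqrt M\,N^3$ with $M=\kappa_1P^4$. The new barrier is

$$
F(x)=M\sup_{s\in\mathcal C}\{-\langle s,x\rangle-g(s)\}. \tag{3.4}
$$

It depends only on $B$, $e$ and $\theta$.

**Lemma 3.3.** *The function $F$ is a $\bar\nu$-barrier for $Q$, with $\bar\nu=2M\omega^{-2}=O\big((\nu r)^{48}\big)$.*

*Proof.* By Lemma 3.2(i) and (iv), $g$ has a positive definite Hessian and tends to $+\infty$ at the boundary of $\mathcal C$. Hence $s\mapsto Mg(s/M)$ is self-concordant, and so is its conjugate $F$. At $x=-\nabla g(s)$ we have

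$$
\nabla F(x)=-Ms,\qquad\nabla^2F(x)=M\,\nabla^2g(s)^{-1}. \tag{3.5}
$$

Therefore $(\|\nabla F(x)\|_x^*)^2=M\,D^2g(s)[s,s]\le2M\omega^{-2}$.

It remains to identify the domain. If $x\in Q$, choose $\sigma>0$ with $x-\sigma e\in Q$. By Lemma 3.2(iv),

$$
-\langle s,x\rangle-g(s)\le B(x-\sigma e)-\sigma t+\omega^{-2}\log t+O(P).
$$

The right side is bounded above, so $F(x)<\infty$.

If $x\notin\overline Q$, there is $s\in\mathcal C$ with $\langle s,x\rangle<v_0:=\inf_Q\langle s,\cdot\rangle$. To obtain it, add a small element of $\mathcal C$ to a strictly separating functional. Since $-\nabla f$ takes values in $Q$, we have $f(\lambda s)\le f(s)-(\lambda-1)v_0$ for $\lambda\ge1$. Lemma 3.2(iv) then shows that $-\langle\lambda s,x\rangle-g(\lambda s)\to\infty$ as $\lambda\to\infty$. The domain of $F$ is thus an open set between $Q$ and $\overline Q$, so it equals $Q$. $\square$

## 4. The central path between two updates

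In this section and the next, local norms refer to $F$. Fix $c\in\mathcal C$ with $\langle c,e\rangle=1$, and put

$$
z(t)=-\nabla g(tc),\qquad z_k(t)=-\nabla g_k(tc),\qquad\mu_k=\frac1{Mr^k}.
$$

By (3.5), $z(t)$ is the center for $\mu=1/(Mt)$, and

$$
\|h\|_{z(t)}=\sqrt M\,\max\{\langle h,v\rangle:\ D^2g(tc)[v,v]\le1\}. \tag{4.1}
$$

The following lemma shows that the path from the $\mu_k$-center to the $\mu_{k+1}$-center is almost a segment.

**Lemma 4.1.** *The point $z_k(t)$ is an affine function of $1/t$, and $z_k(t)=z(t)$ for $t$ near $r^k$. For $r^k\le t\le r^{k+1}$,*

i) $\|z_k(t)-z(t)\|_{z(t)}=O(P^4\omega)$;

ii) $\|h\|_{z(t)}\le P^4\|h\|_{z(r^k)}$ *for all $h$.*

*Proof.* Each $f(s_j)$ is homogeneous of degree $0$ in $s$. Thus $f_k$ is a sum of functions homogeneous of degrees $1$ and $0$. It follows that $\nabla g_k$ is a sum of maps homogeneous of degrees $0$ and $-1$, so $z_k$ is affine in $1/t$. We have already seen that $g=g_k$ near $t=r^k$. Part (i) follows from (4.1) and Lemma 3.2(iii).

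For (ii), let $s=r^kc$, $\lambda=t/r^k$ and $v=\beta s+w=(\beta/\lambda)\lambda s+w$. Lemma 3.1 gives $|w|_{\lambda s}\ge|w|_s/(\lambda P)$. Using Lemma 3.2(i) at both points,

$$
D^2g(\lambda s)[v,v]\ge\frac{P^{-4}|w|_s^2+\beta^2/\omega^2}{2\lambda^2}\ge\frac{D^2g(s)[v,v]}{4r^2P^6}.
$$

Since $2r\le P$, the claim follows from (4.1). $\square$

A starting point can be read off from a center of the original barrier.

**Lemma 4.2.** *Let $x_B$ minimize $\langle c,x\rangle+B(x)$. Then $\|x_B+\omega^{-2}e-z(1)\|_{z(1)}=O(P^3\omega)$.*

*Proof.* Use the notation from the proof of Lemma 3.2 with $s=c$ and $k=0$. Here $g=g_0$ near $c$, $\ell_1=0$, and $\varphi_0=\varphi_0'=0$. As $x_B=-\nabla f(c)$, differentiation gives

$$
\langle x_B+\omega^{-2}e-z(1),v\rangle=\frac{\beta\varphi_1}{r-1}=O(\omega P)N .
$$

Now apply (4.1). $\square$

## 5. An estimation for the step size

Along the straight part of the path, the Newton direction is parallel to the path. One damped step can therefore cover a whole update.

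**Lemma 5.1.** *Let $\delta(x,\mu_k)\le1/\bar\nu$. For $0\le\alpha\le1/r$ put $t_\alpha=r^k/(1-\alpha(r-1))$, so that $t_0=r^k$ and $t_{1/r}=r^{k+1}$. Then*

$$
\|x+\alpha\,d(x,\mu_{k+1})-z(t_\alpha)\|_{z(t_\alpha)}=O(P^4\omega).
$$

*Proof.* Write $z=z(r^k)$ and $d(\cdot)=d(\cdot,\mu_{k+1})$. By (3.5),

$$
d(z)=-(r-1)r^k\nabla^2g(r^kc)\,c=(r-1)r^kz'(r^k).
$$

By Lemma 4.1, $z_k(t)=p_0+p_1/t$ for some vectors $p_0,p_1$, and $z'(r^k)=-p_1/r^{2k}$. Hence

$$
z+\alpha d(z)=p_0+\frac{1-\alpha(r-1)}{r^k}\,p_1=z_k(t_\alpha). \tag{5.1}
$$

Lemma 2.2(i) gives $\eta:=\|x-z\|_z\le2/\bar\nu$. Since $c/\mu_{k+1}=-r\nabla F(z)$,

$$
d(x)-d(z)=(r-1)\big(\nabla^2F(x)^{-1}-\nabla^2F(z)^{-1}\big)\nabla F(z)-\nabla^2F(x)^{-1}\big(\nabla F(x)-\nabla F(z)\big).
$$

By Lemma 2.1(i), this vector has norm $O(r\sqrt{\bar\nu}\,\eta)$ at $z$. Together with (5.1) and $\alpha\le1/r$, this gives

$$
\|x+\alpha d(x)-z_k(t_\alpha)\|_z=O(\bar\nu^{-1/2})=O(\omega).
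$$

Parts (ii) and (i) of Lemma 4.1 finish the proof. $\square$

## 6. Iteration complexity

**Theorem 6.1.** *Let $Q$ be an unbounded open convex set with a $\nu$-barrier $B$ and a recession direction $e\ne0$, and let $\theta\in[\frac12,1)$. The function $F$ in (3.4), which depends only on $B$, $e$ and $\theta$, is a $\bar\nu$-barrier for $Q$ with*

$$
\bar\nu=O\Big(\Big(\frac\nu{1-\theta}\Big)^{48}\Big).
$$

*Take $\tau=1/\bar\nu$ and $\mu^0=1/M$. For every $c\in\mathcal C$ with $\langle c,e\rangle=1$, the following hold.*

i) *With either exact line search or the default rule, Algorithm 1 makes at most three inner iterations per update. The total number of Newton steps is at most*

$$
3\left\lceil\frac{\log(2\bar\nu/\varepsilon)}{\log(1/(1-\theta))}\right\rceil .
$$

ii) *With the default rule, all segments joining consecutive iterates lie in $\mathcal N$.*

iii) *An admissible $x^0$ is obtained from the minimizer of $\langle c,x\rangle+B(x)$ by adding $\omega^{-2}e$ and taking two full Newton steps.*

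*Proof.* The first statement is Lemma 3.3. Suppose that $\delta(x,\mu_k)\le\tau$ and that $\mu$ is updated to $\mu_{k+1}$. We measure distances to $z(r^{k+1})$ in the local norm at that point.

By Lemma 5.1, the step $\alpha=1/r=1-\theta$ ends at distance $O(P^4\omega)$. By Lemma 2.2(ii), so does exact line search. The same lemma shows that, under either rule, two further steps reduce the distance to $O(P^{16}\omega^4)$. At that point

$$
\bar\nu\,\delta(x,\mu_{k+1})=O(P^{20}\omega^2)=O(\kappa_0^2).
$$

This is at most $1$ for small $\kappa_0$, so the inner loop stops after at most three steps. As $\mu^0\le1$, counting the updates proves (i).

By Lemma 5.1, every point of the first segment after an update is within local distance $O(P^4\omega)$ of a center. The later segments stay within such a distance of $z(r^{k+1})$. Lemma 2.2(ii) then gives (ii). Part (iii) follows from Lemma 4.2 and the same two-step estimate. $\square$

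For SDO, the unboundedness assumption always holds on one side of the primal-dual pair.

**Corollary 6.2.** *Let $n\ge2$. At least one of (P) and (D) has an unbounded feasible set. That set has a barrier with parameter $n^{O(1)}$ for which, with objectives and starting points as in Theorem 6.1, Algorithm 1 with $\theta=1-\frac1n$ reaches gap $\varepsilon$ in*

$$
O\Big(1+\frac{\log(1/\varepsilon)}{\log n}\Big)
$$

*Newton steps.*

*Proof.* If some nonzero $X\succeq0$ satisfies $A_i\bullet X=0$ for all $i$, the feasible set of (P) is unbounded. Otherwise, separation gives a positive definite matrix in the span of the $A_i$, and the feasible set of (D) is unbounded. Apply Theorem 6.1 with $\nu=r=n$. $\square$

**Remark 6.3.** If $Q$ is bounded, apply Theorem 6.1 to $Q\times(0,\infty)$ with the barrier $B(x)-\log x_0$ and $e=(0,1)$. For every $c$, the objective $\langle c,x\rangle+x_0$ is admissible and has the same optimal value as $\langle c,x\rangle$. Starting from the universal barrier [2], we get the bound of Corollary 6.2 for every convex body of dimension $n\ge2$, at the price of one extra variable.

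## 7. Lower bounds

We now consider barriers that are fixed on the cone before the constraints are known. Self-concordance plays only a small part here. Let $F$ be any differentiable convex function on $\mathbb S^n_{++}$ with $\nabla F\prec0$. This covers every $\nu$-barrier for the cone, by Lemma 2.1(iv). It also covers the trace of the barrier term of the kernel in [5].

For a problem (P) and $\gamma\ge1$, let $\mathcal W(\gamma)$ be the set of strictly feasible $X$ with the following property: $F$ has a minimizer $\bar X$ among the strictly feasible points with the same objective value as $X$, and $X\preceq\gamma\bar X$. For LO we use the same definition on $\mathbb R^n_{++}$, with the coordinatewise order.

If $F$ is self-concordant, then

$$
\mathcal N\subseteq\mathcal W(\tfrac32). \tag{7.1}
$$

Indeed, restriction to a level set of the objective does not increase $\delta$. So Lemma 2.2(i) gives $\|\bar X-X\|_X\le\frac13$, whence $X+3(\bar X-X)\succeq0$.

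In the rest of this section $x$ and $y$ are scalars. Sets of levels $y>0$ are measured by $dy/y$.

**Lemma 7.1.** *Let $0<\eta\le\frac12$. The levels at which a given line in the $(x,y)$-plane meets the set $\{|x/\sqrt y-1|\le\eta\}$ have measure at most $12\sqrt\eta$.*

*Proof.* A horizontal line has only one level. For a line $x=a+by$, put $y=\exp(2u)$. Then $\phi(u)=x/\sqrt y=a\exp(-u)+b\exp(u)$ satisfies $\phi''=\phi$ and has at most two intervals of monotonicity. In each of them, the condition $|\phi-1|\le\eta$ defines an interval, say of length $l$, on which $\phi''\ge\frac12$. Hence $l^2/4\le2\eta$. Since $dy/y=2\,du$, the total measure is at most $8\sqrt{2\eta}$. $\square$

**Theorem 7.2.** *There is an absolute constant $\kappa>0$ such that the following holds for $\gamma\ge1$, $n\ge\gamma/\kappa$ and $0<\varepsilon\le\frac12$.*

i) *For every differentiable convex $F$ on $\mathbb S^n_{++}$ with $\nabla F\prec0$, there is a problem (P) on which every polygonal curve in $\mathcal W(\gamma)$, going from gap at least $2$ to gap at most $\varepsilon$, has at least $\kappa\sqrt{n/\gamma}\,\log\frac1\varepsilon$ segments.*

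ii) *The same holds for LO and every differentiable convex $F$ on $\mathbb R^n_{++}$ with $\nabla F<0$, provided that $\log\frac1\varepsilon\le\kappa\sqrt n$.*

*Proof.* We place a parabolic constraint where $F$ puts little weight. This forces the central path to run close to the parabola.

(i) Let $\mathcal T$ be the group of block diagonal matrices with positive diagonal and $\lfloor n/2\rfloor$ lower triangular $2\times2$ blocks, plus a scalar block if $n$ is odd. It is a solvable Lie group, so it is amenable and has Reiter's property [18]. We use this property in the following form. For every compact $\mathcal H\subset\mathcal T$ there is a random $U\in\mathcal T$ such that, for each $H\in\mathcal H$, the laws of $U$ and $UH$ differ by at most $\frac14$ on every Borel set.

Let $Y_i(x,y)$ be the block diagonal matrix whose $i$-th $2\times2$ block is $\begin{pmatrix}1&x\\x&y\end{pmatrix}$ and whose other blocks are $x$ times the identity. Put $\sigma=48/n$ and $x_y=\sqrt{y/(1+\sigma)}$. Let $H_i(y)\in\mathcal T$ be the Cholesky factor of $Y_i(x_y,y)$. Choose $U$ as above for the set $\mathcal H$ of all $H_i(y)$ with $1\le i\le\lfloor n/2\rfloor$ and $\varepsilon\le y\le1$.

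For $V\in\mathcal T$, let $S(V)=-V^T\nabla F(VV^T)V\succ0$. Let $w_i(V)$ be the trace of its $i$-th diagonal block divided by its whole trace. Since $\sum_iw_i\le1$, we can fix $i$ with $\mathbb E\,w_i(U)\le3/n$. Call a level $y\in[\varepsilon,1]$ *good* if $w_i(UH_i(y))<\sigma/4$. By Markov's inequality and the choice of $U$, each level is good with probability at least $\frac12$. By Fubini's theorem, we can fix a value of $U$ for which the good levels have measure at least $\frac12\log\frac1\varepsilon$.

The problem is to minimize $y$ subject to $X=UY_i(x,y)U^T\succeq0$, that is, subject to $x\ge0$ and $y\ge x^2$. Its optimal value is $0$. At $x=x_y$, with $H=H_i(y)$, we have $x\,\partial_xY_i=HZH^T$. The $i$-th block of $Z$ is

$$
\begin{pmatrix}0&\sigma^{-1/2}\\ \sigma^{-1/2}&-2/\sigma\end{pmatrix},
$$

whose spectral norm is at most $3/\sigma$. The other blocks of $Z$ are identities. Hence, at a good level,

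$$
x\,\partial_xF=-S(UH)\bullet Z\le-Tr\,S(UH)\Big(1-\frac{4w_i(UH)}\sigma\Big)<0 .
$$

By convexity, every minimizer $\bar x$ on this level satisfies $\bar x>x_y$.

The quantity $L(x)=y-2x_yx+x_y^2$ is the quadratic form of the $i$-th block at the vector $(-x_y,1)$. So a point of $\mathcal W(\gamma)$ on a good level satisfies

$$
0<y-x^2\le L(x)\le\gamma L(\bar x)\le\gamma L(x_y)\le\gamma\sigma y .
$$

Thus $|x/\sqrt y-1|\le\gamma\sigma$. The curve meets every good level, and by Lemma 7.1 each segment accounts for measure at most $12\sqrt{\gamma\sigma}$. This proves (i).

(ii) Let $\mathcal T$ now be the multiplicative group $\mathbb R^n_{++}$, and put

$$
w_j(V)=\frac{V_j\,\partial_jF(V)}{\langle V,\nabla F(V)\rangle},\qquad\sigma=\frac{10^4}n,\qquad l=1+\Big\lceil\frac{\sqrt n}2\log\frac2\varepsilon\Big\rceil\le\frac n{20}.
$$

For $1\le j\le l$, let $\xi_j=\exp(-(j-1)/\sqrt n)$ and $L_j(x)=y-2\xi_jx+\xi_j^2$. Let $Y(x,y)$ have coordinates $L_1,\dots,L_l,x,\dots,x$, and define $x_y$ as before. Choose $U$ for the set of all coordinate permutations of the vectors $Y(x_y,y)$, $\varepsilon\le y\le1$. After relabeling, $\mathbb E\,w_j(U)\le2/n$ for $j\le l$.

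We minimize $y$ subject to $UY(x,y)\ge0$. The optimal value is $-\xi_l^2\in[-\varepsilon,0]$, so the curve meets all levels in $[\varepsilon,1]$. At $x=x_y$, we have $\partial_xF<0$ whenever

$$
\sum_{j\le l}(1+b_j)\,w_j(UY)<1,\qquad\text{where }\ b_j=\frac{2\rho_j}{\sigma+(1-\rho_j)^2},\quad\rho_j=\frac{\xi_j}{x_y}. \tag{7.2}
$$

The function $2\rho/(\sigma+(1-\rho)^2)$ is unimodal and at most $3/\sigma$. Comparison with its integral against $d\rho/\rho$ gives $\sum_jb_j\le3/\sigma+2\pi\sqrt{n/\sigma}$. Therefore $\frac2n\sum_j(1+b_j)\le\frac14$. As in (i), we can fix $U$ so that (7.2) holds on levels of measure at least $\frac12\log\frac1\varepsilon$.

At such a level choose $j$ with $0\le x_y-\xi_j\le x_y/\sqrt n$. A point of $\mathcal W(\gamma)$ on this level satisfies

$$
0<L_j(x)\le\gamma L_j(\bar x)\le\gamma L_j(x_y)\le\gamma(\sigma+1/n)x_y^2 .
$$

Since $L_j$ has slope $-2\xi_j$, it follows that $|x/\sqrt y-1|=O(\gamma/n)$. Lemma 7.1 finishes the proof. $\square$

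For $\varepsilon\le1/n$, part (i) matches the classical short-step bound. By (7.1), no self-concordant barrier on the semidefinite cone improves on $-\log\det$ in $\mathcal N$ by more than a constant factor in the worst case.

Finally, the dependence on $\varepsilon$ in Theorem 6.1 is best possible. For $r\ge\nu$, its bound is $O(1+\log\frac1\varepsilon/\log\bar\nu)$. The matching example below is a planar version of the idea, used in [14], that the geometry of the feasible set can force every central path to zigzag.

**Theorem 7.3.** *For every $\bar\nu\ge1$ and every integer $J\ge1$, there are an unbounded polygon and an objective with the following property. For every $\bar\nu$-barrier on the polygon, each polygonal curve in $\mathcal N$ from gap at least $1$ to gap at most $(11\bar\nu)^{-2J}$ has at least $J$ segments.*

*Proof.* Put $R=11\bar\nu$, and minimize $y$ over the closure of

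$$
Q=\{(x,y):\ y>0,\ \ (-1)^jx<R^jy+R^{-j}\ \text{ for }0\le j\le J\}.
$$

For $0\le i\le J$, the section at $y=R^{-2i}$ is an interval of some length $l>R^{1-i}$. It contains $0$, and one of its endpoints is $(-1)^i2R^{-i}$.

Let $\bar x$ minimize the barrier on this section. By Lemma 2.1(i) and (iii), both endpoints are at local distance between $1$ and $3\bar\nu$ from $\bar x$. So $\bar x$ is at Euclidean distance at least $l/(4\bar\nu)$ from each endpoint.

If $(x,R^{-2i})\in\mathcal N$, then Lemma 2.2(i) shows that $|x-\bar x|$ is at most one third of the distance from $x$ to either endpoint. That distance is therefore at least $3l/(16\bar\nu)>2R^{-i}$, which gives $(-1)^ix<0$. The curve meets these $J+1$ levels in order, with alternating signs of $x$. Hence it has at least $J$ segments. $\square$

## 8. Concluding remarks

For polygonal path following in the narrow neighborhood, the best worst-case count with a barrier on the semidefinite cone has order $\sqrt n\log\frac1\varepsilon$ when $\varepsilon\le1/n$. With barriers of polynomial parameter on an unbounded feasible set, it has order $\log\frac1\varepsilon/\log n$. A smaller barrier parameter is therefore not the only route to fewer iterations: a larger one can pay for straighter central paths.

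Both results have limits. The barrier (3.4) is tied to a given sequence of values of $\mu$, and its derivatives at one center involve the next center of $B$. The work saved in Newton steps thus moves into evaluating the barrier. Theorem 7.2 concerns $\mathcal W(\gamma)$ and $\mathcal N$, and does not cover the wider primal-dual neighborhoods used in [3, 4, 5].

The exponent $48$ has not been optimized, and it would be interesting to know whether a nearly linear parameter suffices. It is also open whether the extra variable for bounded sets can be avoided, and whether some structured problems admit a barrier of this kind that is cheap to evaluate.
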